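\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{assP}{P1}
\newtheorem*{assK}{K1}
\newtheorem*{assA}{A1}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\K}{\mathcal K}
\newcommand{\CC}{\mathcal C}
\newcommand{\Ch}{\widehat{\mathcal C}}
\newcommand{\Err}{\mathcal E}
\newcommand{\Loss}{\mathcal L}
\newcommand{\Risk}{\mathcal R}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Rad}{R^{\mathrm{ad}}}
\newcommand{\tx}{\tilde x}
\newcommand{\pp}{\mathbf p}
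\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\mathrm d}
\newcommand{\runinhead}[1]{\par\medskip\noindent\textbf{#1}\hspace{0.6em}\ignorespaces}

\title{Beyond the Bandwidth Trade-off: Minimax Guarantees for\\
Locally Valid Conformal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomly localized conformal prediction (RLCP) attains nominal coverage given
its localization centre, for every data distribution. Conrad et al.\ (2026)
bounded the conditional-coverage and length errors of its realized set, with
probability $1-\delta$, by a bias $h^\beta$, $\beta\le1$, plus a calibration
term $A=(\ell/N)^{1/2}$. Here $h$ is the bandwidth, $N$ is the local sample size
and $\ell=\log(4/\delta)$. We determine how far this bound can be lowered by
procedures that keep the distribution-free guarantee of RLCP at the same
bandwidth. For every $\beta>0$ and every $h$, the bias can be replaced by
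$n^{-\beta/(2\beta+d)}$ times an explicit logarithmic factor. The calibration
term can be replaced by a multiple of $(A/\ell)\log_+\{CA/(\ell\delta)\}$, which
is zero once $\delta\gtrsim(N\log N)^{-1/2}$. A lower bound over all such
procedures has the same form. If $\beta$ is unknown, the threshold moves to
$\delta\asymp A$, and below it the whole calibration term is unavoidable. At
fixed confidence, the guarantee can therefore be imposed at the spacing of the
sample, $h\asymp n^{-1/d}$, where RLCP is inconsistent, without losing the
minimax rate.
\end{abstract}

\noindent\textbf{MSC2020 subject classifications:} Primary 62G15; secondary
62G08, 62C20.

\section{Introduction}

A conformal prediction set contains a new response with probability at least
$1-\alpha$, whatever the distribution of the data \cite{VGS}. This probability
averages over the test covariate, and no informative procedure can make the same
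distribution-free promise at each covariate value \cite{LW,BCRT}. Randomly
localized conformal prediction (RLCP) \cite{HB} offers an intermediate
guarantee. It perturbs the test covariate by noise of size $h$, calibrates
around the resulting centre $\widetilde X$, and satisfies
\begin{equation}\label{eq:valid}
 \PP\{Y_{n+1}\in\Ch(X_{n+1})\mid\widetilde X\}\ge1-\alpha
 \qquad\text{for every data distribution.}
\end{equation}
We call this \emph{local validity at bandwidth $h$}. A small $h$ is desirable,
because it leaves less room for undercoverage to be averaged away.

Conrad, Isaev, Belomestny, Moulines and Samsonov \cite{CIBMS} recently studied
the set that RLCP actually returns. Suppose that the conditional law of the
score is $\beta$-H\"older in the covariate, with $\beta\le1$. Their main theorems
state that, with probability $1-\delta$ and uniformly over the localization
ball, the errors in conditional coverage and in length are at most of order
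\begin{equation}\label{eq:source}
 h^\beta+A,\qquad A\asymp\Bigl(\frac{\ell}{nh^d}\Bigr)^{1/2},
 \qquad \ell:=\log(4/\delta).
\end{equation}
This ties the accuracy of the set to the resolution of its guarantee. Only one
order of $h$ yields the nonparametric rate, and a finer guarantee appears to
require a less accurate set.

We ask for the smallest error that is compatible with \eqref{eq:valid} at a
prescribed $h$. When the smoothness $\beta>0$ is known, we construct a locally
valid procedure whose error is at most of order
\begin{equation}\label{eq:intro}
 \Bigl\{\frac{\ell+\log_+(nh^{2\beta+d})}{n}\Bigr\}^{\beta/(2\beta+d)}
 +\frac A\ell\,\log_+\frac{CA}{\ell\delta}.
\end{equation}
No locally valid procedure does better, apart from the values of the constants.
The order of \eqref{eq:intro} never exceeds that of \eqref{eq:source}, and it can
be smaller by a power of $n$ on either side of the balanced bandwidth. Its first
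term is the cost of estimating the oracle. Its second term is the cost of
\eqref{eq:valid}, and it \emph{vanishes} when $\delta$ exceeds a multiple of
$(N\log N)^{-1/2}$, where $N$ is the local sample size.

Unknown smoothness changes the answer. A second procedure, which uses no
smoothness or design constant, pays an iterated logarithm in the first term. Its
calibration term is zero for $\delta\gtrsim A$ and is $O(A)$ otherwise. Both the
iterated logarithm and the jump at $\delta\asymp A$ are necessary. At a random
test point and fixed confidence, this procedure keeps its rate under every
covariate law on the unit cube.

Our conclusion is thus that both terms of \eqref{eq:source} can be reduced while
\eqref{eq:valid} is retained exactly. The procedure has to change for this to
happen: we prove that fixed-score RLCP has worst-case error at least of order
$h^{\beta\wedge1}+A$, for every $\beta$.

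\section{Related Work}

Lei and Wasserman \cite{LW} introduced validity on the cells of a partition and
obtained efficient bands with a cell width tuned to the smoothness. Hore and
Barber \cite{HB} derived \eqref{eq:valid} from weighted conformal prediction
\cite{TBCR}. Min, Peng and Zou \cite{MPZ} bounded the pointwise coverage error of
RLCP, averaged over the calibration sample, by a multiple of
$h+(nh^d)^{-1/2}\log^{1/2}n$. Our starting point is \cite{CIBMS}, from which we
take the setting, the two error criteria and the uniformity over the
localization ball.

It is known that bias can be reduced by transforming the score with an estimated
conditional distribution function \cite{CWZ,Lap}. Ohn \cite{Ohn} uses this idea
for highest-density sets. He obtains the uniform coverage rate
$(\log n/n)^{\beta/(2\beta+d)}$ for $\beta\ge1$, with a matching lower bound. The
distribution-free guarantee there is marginal, so the cost of \eqref{eq:valid}
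does not arise. Inserting a tuned estimator into the learned-score theorems of
\cite[Section~4]{CIBMS} does preserve \eqref{eq:valid}, and gives
\[
 (\log n/n)^{\beta/(2\beta+d)}+A .
\]
This is the best earlier bound under local validity that we know of. We sharpen
its logarithm and make it adaptive. Our main contribution is to replace the term
$A$, which dominates at small bandwidths, by its optimal value.

Several of our tools are borrowed. The first procedure is an acceptance sampling
plan with bounded average outgoing quality, in the sense of Dodge and Romig
\cite{DR}. The same calculation underlies the binary randomness predictors of
Vovk \cite{Vovk}, and the reduction to a binomial count by rejection sampling
appears in \cite{PDLB}. The second procedure randomizes the nominal level, a
device discussed in \cite{BCRT} and examined critically in \cite{MLLZT}. Our
pilot estimate follows Lepski's principle \cite{Lep} in the interval form of
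\cite{GN}. Regression rates without design assumptions go back to \cite{Koh},
and we use a leverage argument like that of \cite{FW}. The lower bounds draw on
classical bump constructions \cite{Stone}, on constrained risk inequalities
\cite{BL}, and on the mixtures over scales used in adaptive testing \cite{Spo}.

\section{Locally Valid Calibration of a Fixed Score}\label{sec:upper}

\subsection{Setting and notation}

\runinhead{Data and oracle.}
The pairs $(X_i,Y_i)$, $i\le n+1$, are i.i.d.\ with law $P$ on a Borel set
$\X\times\Y\subseteq\R^d\times\R$. The first $n\ge2$ form the calibration sample.
Fix a real-valued measurable score $S$ and numbers $\alpha,\delta\in(0,1)$ and
$h\in(0,1]$. Write $S_i=S(X_i,Y_i)$. Let $F(\cdot\mid x)$ be the conditional
distribution function (CDF) of the score and $q(x)$ its left
$(1-\alpha)$-quantile. Put $\CC(x,t):=\{y:S(x,y)\le t\}$. The oracle set is
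$\CC^\star(x):=\CC(x,q(x))$. Balls $B(x,r)$ are closed, $|\cdot|$ denotes
Lebesgue measure on sets, and $\log_+=0\vee\log$. The standard normal CDF and
density are $\Phi$ and $\varphi$.

\begin{assP}[Design]
$P_X$ has a density $p_X\ge p_{\min}>0$ on $\X$. For some
$c_{\mathrm{reg}},r_0>0$, we have $|\X\cap B(x,r)|\ge c_{\mathrm{reg}}|B(x,r)|$
whenever $x\in\X$ and $r\le r_0$.
\end{assP}

\begin{assK}[Kernel]
$\K$ is a bounded symmetric probability density, supported in $B(0,1)$ and
bounded away from zero near the origin.
\end{assK}

\begin{assA}[Smoothness]
Each $F(\cdot\mid x)$ is continuous. There are $\beta,L>0$ such that, for all
$t\in\R$ and $x\in\X$, some polynomial $\pi_{t,x}$ of degree less than $\beta$
satisfies
\[
 |F(t\mid u)-\pi_{t,x}(u)|\le L\|u-x\|^\beta,\qquad u\in\X .
\]
\end{assA}

For $\beta\le1$ these conditions follow from the hypotheses of the coverage
theorem in \cite{CIBMS}, which also requires a bounded score density. We assume
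K1 throughout and fix an integer $k\ge0$ with $\beta\le k+1$. The constants $c,C$,
and those implied by $\lesssim$ and $\asymp$, depend only on $\alpha,d,k$ and the
constants of the assumptions in force, including $p_{\min}$.

\runinhead{Local validity.}
The centre is $\widetilde X=X_{n+1}+hV$, where $V$ has density $\K$ and is
independent of the data. For a value $\tx\in\R^d$ of the centre, set
\[
 w(u):=\frac{\K((u-\tx)/h)}{\sup\K},\quad N:=n\,\E w(X_1),\quad
 \Lambda(\dd u):=\frac{w(u)P_X(\dd u)}{\E w(X_1)},\quad B:=B(\tx,h)\cap\X .
\]
We consider only centres with $N>0$. Given $\widetilde X=\tx$, the test covariate
has law $\Lambda$. Under P1, $N\gtrsim nh^d$ for $\tx\in\X$. A \emph{procedure}
builds sets $\Ch(x)\subseteq\Y$, in a jointly measurable way, from the calibration
sample, the centre and independent randomization.

\begin{definition}[Local validity]
A procedure is \emph{locally valid} if, for every law $P$ and every centre, it
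misses an independent test pair of law $\Lambda\otimes P_{Y\mid X}$ with
probability at most $\alpha$.
\end{definition}

This gives \eqref{eq:valid} and hence marginal validity. It also gives robustness
that improves as $h$ decreases, as in \cite{HB}. Suppose the test covariate is
reweighted by a $\lambda$-Lipschitz density ratio $g:\R^d\to[0,\infty)$. The
miscoverage is then at most
$\alpha\E\{g(\widetilde X)+\lambda h\}\le\alpha(1+2\lambda h)$.

We control coverage and length through one property. Put
$U(x,y):=F(S(x,y)\mid x)$. A set $\CC$ is \emph{$\epsilon$-accurate at $x$} if
\[
 \{y:U(x,y)\le1-\alpha-\epsilon\}\subseteq\CC\subseteq
 \{y:U(x,y)\le1-\alpha+\epsilon\}.
\]
Every set is $1$-accurate. Under A1, $U(X,Y)$ is uniform on $[0,1]$ given $X$.

\runinhead{Rates.}
Let $\ell:=\log(4/\delta)>1$ and $r_n:=n^{-1/(2\beta+d)}$. For $r>0$ define
\[
 \ell_h(r):=\ell+\log_+(h/r)+\log\{1+\log_+(r/h)\},\qquad
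 \psi(r):=\{\ell_h(r)/(nr^d)\}^{1/2}.
\]
The two estimation rates and the two calibration rates are
\begin{gather*}
 R:=\Bigl\{\frac{\ell+\log_+(h/r_n)}n\Bigr\}^{\beta/(2\beta+d)},\qquad
 \Rad:=\Bigl\{\frac{\ell_h(r_n)}n\Bigr\}^{\beta/(2\beta+d)},\\
 A:=1\wedge(\ell/N)^{1/2},\qquad
 \Pi(C):=\frac A\ell\log_+\frac{CA}{\ell\delta}.
\end{gather*}
Replacing $h$ by $h\vee r_n$ turns $\Rad$ into $R$. For fixed $C$ we have
\begin{equation}\label{eq:dominate}
 R\le\Rad\lesssim h^\beta+\{\ell/(nh^d)\}^{1/2},\qquad \Pi(C)\lesssim A .
\end{equation}
The bound on $\Rad$ is the case $r=h$ of \eqref{eq:balance} below, and the bound
on $\Pi$ follows from $A\le\ell$.

\runinhead{The pilot estimate.}
Let $I_1=\{1,\dots,\lfloor n/2\rfloor\}$ and let $I_2$ contain the other
calibration indices. We estimate $F$ from $I_1$ with weights that reproduce
polynomials. Since $p_X$ may be unbounded, we control their $\ell_1$ norm as well
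as their variance.

For $r\in\mathcal H:=\{2^jh:j\in\mathbb Z\}\cap[n^{-1/d},1]$, tile $\R^d$ by the
cubes $r(\mathbf j+[0,1)^d)$, $\mathbf j\in\mathbb Z^d$. For such a cube $Q$, with
centre $c_Q$, let $Q^+$ be the closed concentric cube of side $3r$. Let
$\pp_Q(u)\in\R^D$, $D=\binom{d+k}d$, list the monomials of degree at most $k$ in
$(u-c_Q)/(2r)$, divided by $\sqrt D$. Thus $\|\pp_Q\|\le1$ on $Q^+$. For
$v\in\R^{I_1}$ put
\[
 \mathsf M_Qv:=\sum_{i\in I_1}v_i\,\pp_Q(X_i),\qquad
 \Gamma(v):=\|v\|_1+(nr^d)^{1/2}\|v\|_2 .
\]
For each coordinate vector $e_\nu\in\R^D$, let $v^\nu$ minimize $\Gamma$ among the
solutions of $\mathsf M_Qv=e_\nu$ supported on $\{i:X_i\in Q^+\}$. Set $v^\nu=0$
if there is no solution. Let $\mathcal V_Q$ be the span of the $2D$ vectors $v^\nu$
and $(e_\nu^\top\pp_Q(X_i)\one\{X_i\in Q\})_{i\in I_1}$. For $x\in Q$ let
\[
 \Gamma_r(x):=\min\{\Gamma(v):v\in\mathcal V_Q,\ \mathsf M_Qv=\pp_Q(x)\},
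\]
with minimizer $v(x)$. These minimizers are unique, because $\Gamma$ is strictly
convex on affine subspaces that miss the origin. Let $J_r(t,x)$ be the closed
interval with
\[
 \text{centre }\sum_{i\in I_1}v_i(x)\one\{S_i\le t\}
 \quad\text{and half-width }16\sqrt{dD}\,\Gamma_r(x)\psi(r).
\]
If no $v$ is feasible, set $\Gamma_r(x)=\infty$ and $J_r(t,x)=\R$.

Start from $1/2$ and project successively onto $J_r(t,x)$, from the largest
$r\in\mathcal H$ to the smallest. Take the running maximum in $t$ and truncate to
$[0,1]$. Call the result $\widehat F(t\mid x)$, and put
\[
 \widehat U(x,y):=\widehat F(S(x,y)\mid x),\qquad
 \Err(x):=\sup_t|\widehat F(t\mid x)-F(t\mid x)| .
\]

\begin{proposition}[Pilot error]\label{prop:pilot}
Under P1 and A1 there is a constant $C_0$ such that, for every centre,
$\sup_{x\in B}\Err(x)\le C_0\Rad$ with probability at least $1-\delta/4$.
\end{proposition}

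\runinhead{The certified rule.}
This rule uses $\beta$ and $C_0$. Compute the pilot with $h\vee r_n$ in place of
$h$, so that Proposition~\ref{prop:pilot} bounds its error by $C_0R$. Keep each
$i\in I_2$ independently with probability $w(X_i)$, where $w$ still has bandwidth
$h$. Let $M$ be the number of indices kept, and set
\begin{equation}\label{eq:cert}
 z:=\Phi^{-1}(1-\delta/8),\qquad s_M:=\frac4{z\sqrt{M-2}},\qquad
 \vartheta:=s_M\log_+\frac{8s_M}{\alpha\delta}.
\end{equation}
The candidate set is
$\CC_0(x):=\{y:\widehat U(x,y)\le1-\alpha+C_0R+\vartheta\}$. Let $T$ count the kept
pairs that it misses, and draw $W$ uniformly on $(0,1)$. Choose $\tau\in[1,M]$ so
that $T+W>\tau$ would have probability $\delta/8$ if $T$ were
$\mathrm{Bin}(M,\alpha-\vartheta)$. The rule returns $\CC_0(x)$ if $T+W\le\tau$, and
$\Y$ otherwise. It also returns $\Y$ if $M\le2$, if $\vartheta\ge\alpha$, or if no
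such $\tau$ exists.

\runinhead{The anchored rule.}
This rule uses neither $\beta$, nor $L$, nor the constants of P1. Compute the
pilot with $h$ itself. For $\gamma\in(0,1)$, the RLCP threshold of the score
$\widehat U$ on $I_2$ is
\[
 \widehat q_\gamma(x):=\inf\Bigl\{t:\
 \sum_{i\in I_2}w(X_i)\one\{\widehat U(X_i,Y_i)>t\}+w(x)
 \le\gamma\Bigl(\sum_{i\in I_2}w(X_i)+w(x)\Bigr)\Bigr\}.
\]
It is $+\infty$ if no $t$ qualifies or all weights vanish. Fix
$0\le\eta\le\eta_\delta:=\alpha(1-\alpha)\delta/4$, draw
$\xi\sim\mathrm{Bernoulli}(\delta/4)$, and return
\[
 \Ch(x):=\{y:\widehat U(x,y)\le(1-\alpha)\vee\widehat q_\gamma(x)\},\qquad
 \gamma:=\alpha+\eta-4\eta\xi/\delta .
\]
Here $\alpha^2\le\gamma<1$ and $\E\gamma=\alpha$.

\subsection{Main results}

The probabilities below refer to the calibration sample and to the internal
randomization of the rules. Both rules take $\delta$ as an input.

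\begin{theorem}[Known smoothness]\label{thm:known}
The certified rule is locally valid. Under P1 and A1 there is a constant $C$ such
that the following holds for all $n,h,\delta$ and every centre. With probability at
least $1-\delta$, its set is $\epsilon$-accurate simultaneously at all $x\in B$,
where
\[
 \epsilon=C\{R+\Pi(C)\}.
\]
\end{theorem}

\begin{theorem}[Unknown smoothness]\label{thm:unknown}
The anchored rule is locally valid. Under P1 and A1 the following holds for all
$n,h,\delta$ and every centre. With probability at least $1-\delta$, its set is
$\epsilon$-accurate simultaneously at all $x\in B$, where
\[
 \epsilon=2C_0\Rad+(5A-\eta)_+ .
\]
For $\eta=\eta_\delta$, the second term is zero as soon as
$\delta\ge20A/\{\alpha(1-\alpha)\}$.
\end{theorem}

\begin{corollary}[Coverage and length over the ball]\label{cor:errors}
Let $\Ch$ and $\epsilon$ be as in either theorem. On the event of that theorem, for
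every $x\in B$,
\[
 |P_{Y\mid X}(\Ch(x)\mid x)-(1-\alpha)|\le\epsilon .
\]
Suppose also that $t\mapsto|\CC(x,t)|$ is finite and
$L_{\mathrm{len}}(x)$-Lipschitz. Let $F^\circ$ be an absolutely continuous CDF with
$\|F^\circ-F(\cdot\mid x)\|_\infty\le b$, whose density is at least $\kappa>0$
between its quantiles of levels $1-\alpha\pm m$, where
$\epsilon+b<m<\alpha\wedge(1-\alpha)$. Then
\[
 \bigl||\Ch(x)|-|\CC^\star(x)|\bigr|\le|\Ch(x)\triangle\CC^\star(x)|
 \le2L_{\mathrm{len}}(x)(\epsilon+b)/\kappa .
\]
\end{corollary}

If the conditional score density at $x$ is bounded below, then $b=0$. The length
theorem of \cite{CIBMS} instead bounds the density of the localized score law from
below. For $\beta\le1$ that choice of $F^\circ$ gives $b=L(2h)^\beta$, which is
absorbed by $R$ when $h\le r_n$.

By \eqref{eq:dominate}, both rules satisfy the bound \eqref{eq:source} under the
hypotheses of \cite{CIBMS}. They need no restriction on $n$, and the centre may lie
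outside $\X$. The gain is largest at small bandwidths. Fix $\delta$, let
$\tx\in\X$, and take any $h$ with $C'/(\ell\delta^2)\le nh^d\le nr_n^d$, where $C'$
is a large constant. Then $\Pi(C)=0$, and Theorem~\ref{thm:known} gives the rate
$n^{-\beta/(2\beta+d)}$ with no logarithmic loss. At the lower end of this range,
\eqref{eq:source} does not tend to zero.

If accuracy is needed only at the test point, P1 can be dropped.

\begin{theorem}[Arbitrary design]\label{thm:design}
Let $P_X$ be any law on $\X\subseteq[0,1]^d$, and assume A1. There is a constant
$C$, not depending on $P_X$, with the following property. If
$nh^d\ge C\ell/\delta^3$, then the anchored rule with $\eta=\eta_\delta$ is
$C\delta^{-1/2}\Rad$-accurate at $X_{n+1}$ with probability at least $1-\delta$.
Here the probability also includes $(X_{n+1},\widetilde X)$.
\end{theorem}

\runinhead{Proof outline.}
The pilot chooses its own smoothing radius, which removes $h^\beta$. To see why the
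calibration term can disappear, let $p$ be the local miscoverage of the candidate
set and $G(p)$ the probability that the test rejects it. The certified rule misses
with probability $p\{1-G(p)\}$, so validity amounts to
\begin{equation}\label{eq:odds}
 \frac{G(p)}{1-G(p)}\ge\frac{p-\alpha}\alpha,\qquad \alpha<p<1 .
\end{equation}
A small excess $p-\alpha$ therefore needs only a small rejection probability, and it
does not have to be detected reliably. Lemma~\ref{lem:odds} shows that the odds in
\eqref{eq:odds} are at least $(\delta/8)\exp\{(p-\alpha+\vartheta)/s_M\}$. The
relevant scale is thus $s_M\asymp(N\ell)^{-1/2}$, and no inflation is needed when
$\delta\gtrsim s_M$. The anchored rule instead relaxes the conformal level by $\eta$,
which absorbs the fluctuation of the threshold. It repays the relaxation on the
event $\xi=1$.

\subsection{Example: residual score}

Let $S(x,y)=|y-\mu(x)|$. For $\beta\le1$ and $\mu$ the conditional mean, A1 is
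verified in \cite[Section~3.3]{CIBMS}. For general $\beta$, take $\X=[0,1]^d$,
$\Y=\R$ and $Y=f(X)+\sigma(X)Z$, with $Z$ standard normal and independent of $X$.
Suppose that $f,\mu,\sigma$ have bounded H\"older norms of order $\beta$ and that
$\inf\sigma>0$. For $t\ge0$,
\[
 F(t\mid x)=H_t(\mu(x)-f(x),\sigma(x)),\qquad
 H_t(a,s):=\Phi\Bigl(\frac{a+t}s\Bigr)-\Phi\Bigl(\frac{a-t}s\Bigr).
\]
Each derivative of $H_t$ is bounded on compact subsets of $\R\times(0,\infty)$,
uniformly in $t$. The chain rule and Taylor's formula give A1. The relevant score
quantiles are bounded, and the score density is bounded below on bounded subsets of
$[0,\infty)$. Hence Corollary~\ref{cor:errors} applies with $b=0$,
$L_{\mathrm{len}}=2$ and a uniform $\kappa$.

Take $d=1$ and a uniform design. For $\beta=1$, $h=n^{-3/4}$ and
$\delta=n^{-1/10}$, the bound \eqref{eq:source} is $n^{-1/8}\log^{1/2}n$, whereas
Theorem~\ref{thm:unknown} gives $(\log n/n)^{1/3}$. For $\beta=2$ and $\delta=1/n$,
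the best bandwidth in \eqref{eq:source} gives $(\log n/n)^{1/3}$, whereas
Theorem~\ref{thm:unknown} gives $(\log n/n)^{2/5}$ for every
$h\ge(\log n/n)^{1/5}$.

\section{Lower Bounds under Local Validity}\label{sec:lower}

\subsection{Setting and notation}

Let $X$ be uniform on $\X=[0,1]^d$, let $\Y=[0,1]$ and let $S(x,y)=y$. Fix
$\tx\in\X$, so that $N\asymp nh^d$, and assume $\delta\le1/8$. The class $\Pc_\beta$
consists of the laws that satisfy A1 with a fixed $L$ and whose conditional densities
take values in $[\alpha,2]$. The loss and the risk of a procedure are
\begin{gather*}
 \Loss_P:=\sup_{x\in B}\max\Bigl\{|P_{Y\mid X}(\Ch(x)\mid x)-(1-\alpha)|,\
 \bigl||\Ch(x)|-|\CC^\star(x)|\bigr|\Bigr\},\\
 \Risk(\Ch,\Pc):=\min\{\epsilon\ge0:\ \PP_P(\Loss_P>\epsilon)\le\delta
 \text{ for all }P\in\Pc\},
\end{gather*}
with outer probabilities where needed. The sets $\Ch(x)$ are arbitrary. The two
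errors must then be considered jointly, since data-free sets can have a small
coverage error \cite[Section~4]{Ohn}. On $\Pc_\beta$, $\epsilon$-accuracy throughout
$B$ implies $\Loss_P\le1\wedge(\epsilon/\alpha)$.

Let $a=(1-\alpha)/2$. For measurable $g:\X\to[0,a]$, let $P_g$ have conditional
density
\[
 \frac{1-\alpha-g(x)}a\ \text{ on }[0,a],\qquad
 \frac{\alpha+g(x)}{1-a}\ \text{ on }(a,1].
\]
The first value lies in $[1,2]$ and the second in $[\alpha,1]$. Under $P_0$ the
response is independent of the covariate, so $P_0$ belongs to every $\Pc_\beta$.

\subsection{Main results}

\begin{theorem}[Minimax risk]\label{thm:lower}
There are constants $c,C>0$ such that, for all $n,h$ and $\delta$,
\[
 c\{(1\wedge R)+\Pi(c)\}\le
 \inf_{\Ch\text{ locally valid}}\Risk(\Ch,\Pc_\beta)
 \le C\{(1\wedge R)+\Pi(C)\}.
\]
Moreover, every locally valid procedure satisfies $\Risk(\Ch,\{P_0\})\ge c\,\Pi(c)$.
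\end{theorem}

The two sides have the same order, except possibly when $\delta$ is within a
constant factor of the threshold $A/\ell$. There the calibration term is
$O(A/\ell)$. The last assertion shows that $\Pi$ is the cost of validity alone,
because it is incurred even by a procedure designed for the true law.

\begin{theorem}[Cost of adaptation]\label{thm:adapt}
\leavevmode
\begin{enumerate}
\item[(i)] For every $K\ge1$ there is $c>0$ with the following property. Suppose
that $A\le Kh^\beta$ and $\delta\le cA$. If $\Ch$ is locally valid and
$\Risk(\Ch,\Pc_\beta)\le KA$, then $\Risk(\Ch,\{P_0\})\ge cA$.
\item[(ii)] For $0<\beta_-<\beta_+$ there are $c>0$ and $n_0$ with the following
property. If $n\ge n_0$ and $h\ge n^{-1/d}$, then every procedure satisfies
$\Risk(\Ch,\Pc_\beta)\ge c(1\wedge\Rad)$ for some $\beta\in[\beta_-,\beta_+]$.
\end{enumerate}
\end{theorem}

Apply (i) with the exponent for which $h$ is balanced, that is, $h^\beta\asymp A$.
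A locally valid procedure that is rate optimal for this exponent pays the full term
$A$ on every smoother class once $\delta\le cA$. The jump in
Theorem~\ref{thm:unknown} is therefore necessary. In the range
$CA/\ell\le\delta\le cA$, a procedure that knows the higher smoothness pays no
calibration term at all.

\begin{proposition}[Fixed-score RLCP]\label{prop:rlcp}
Suppose that $B(\tx,h)\subseteq\X$. For every $\beta>0$, RLCP with score $S$ and
level $1-\alpha$ satisfies $\Risk(\Ch,\Pc_\beta)\gtrsim h^{\beta\wedge1}+A$.
\end{proposition}

The certified rule returns $\Y$ on a rare event, but its advantage survives when that
event is counted. For large $N$, take $\delta$ to be a sufficiently large multiple of
$(N\log N)^{-1/2}$, so that $\Pi(C)=0$. Since $\Loss_P\le1$,
Theorem~\ref{thm:known} gives
\[
 \sup_{P\in\Pc_\beta}\E_P\Loss_P\lesssim
 (\log n/n)^{\beta/(2\beta+d)}+(N\log N)^{-1/2}.
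\]
For RLCP, Proposition~\ref{prop:rlcp} with $\delta=1/8$ bounds the same quantity from
below by a multiple of $h^{\beta\wedge1}+N^{-1/2}$.

\runinhead{Proof structure.}
Raise the miscoverage of the $P_0$-oracle by $\Delta$ on the ball. A locally valid
procedure must then depart from that oracle with probability about $\Delta$ or more.
An event of $P_0$-probability $\delta$ has probability at most
$\delta\exp(C\ell\Delta/A)$ after the change. Comparing these two facts yields $\Pi$.
If the procedure must also be accurate under the perturbed law, large departures keep
probability at most $\delta$. They cannot compensate a perturbation of order $A$
unless $\delta\gtrsim A$.

\appendix

\section{Proofs for Locally Valid Calibration}

The bounded differences, Bernstein, Hoeffding and scalar Chernoff inequalities are
used in the forms given in \cite{BLM}.

\subsection{Proof of Proposition~\ref{prop:pilot}}

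Steps 1--3 do not use P1.

\emph{Step 1: the balanced radius.}
The function $\ell_h$ exceeds one and is $1$-Lipschitz in $\log r$. Hence $\psi$ is
continuous and decreases strictly from $\infty$ to $0$. Let $\rho$ solve
$\rho^\beta=\psi(\rho)$. Then $\rho/r_n=\ell_h(\rho)^{1/(2\beta+d)}$, so
$|\ell_h(\rho)-\ell_h(r_n)|\le\log\ell_h(\rho)\le\ell_h(\rho)/2$. It follows that
\begin{equation}\label{eq:balance}
 \Rad\asymp\rho^\beta=\min_{r>0}\{r^\beta\vee\psi(r)\}.
\end{equation}
Fix $c_1\in(0,1]$ with $L(2\sqrt d\,c_1)^\beta\le1$. Let $r_*$ be the number of the
form $2^jh$ in $(c_1\rho/2,c_1\rho]$. Then
\begin{equation}\label{eq:rstar}
 \psi(r_*)\asymp\Rad,\qquad
 L(2\sqrt d\,r)^\beta\le\rho^\beta\le\psi(r)\quad\text{for }r\le r_* .
\end{equation}
Since $\Err\le1$, we may assume that $\Rad$ is below a constant of our choice. This
makes $r_*$ as small, and $nr_*^d/\ell_h(r_*)=\psi(r_*)^{-2}$ as large, as we need. In
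particular $r_*\in\mathcal H$.

\emph{Step 2: fluctuations.}
Condition on the covariates and put $\zeta_i(t)=\one\{S_i\le t\}-F(t\mid X_i)$. For a
cube $Q$, let $\mathbf u_i$ be the rows of a matrix whose columns form an orthonormal
basis of $\mathcal V_Q$. Then $\sum_i\|\mathbf u_i\|^2\le2D$. With
$\Xi_Q:=\sup_t\|\sum_i\mathbf u_i\zeta_i(t)\|$, we have
$|\sum_iv_i\zeta_i(t)|\le\|v\|_2\Xi_Q$ for all $t$ and all $v\in\mathcal V_Q$.

As in \cite{CIBMS}, symmetrize and order the scores. The supremum over $t$ becomes a
maximum over partial sums of a Rademacher series, and Doob's $L^2$ inequality gives
$\E\Xi_Q\le4\sqrt{2D}$. Changing $S_i$ changes $\Xi_Q$ by at most $\|\mathbf u_i\|$.
The bounded differences inequality therefore gives
$\PP(\Xi_Q>4\sqrt{2D}+\sqrt{Dy})\le e^{-y}$ for $y>0$.

Take $y=(d+3)\ell_h(r)$ for cubes of side $r$. At most
$(2+2h/r)^d\le e^{d\ell_h(r)}$ such cubes meet $B$, and
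\[
 \sum_{j\in\mathbb Z}e^{-3\ell_h(2^jh)}
 =(\delta/4)^3\Bigl\{\frac87+\sum_{j\ge1}(1+j\log2)^{-3}\Bigr\}\le\frac\delta{32}.
\]
Thus, on an event $\Omega$ of probability at least $1-\delta/32$, we have
$\Xi_Q\le8\{dD\,\ell_h(r)\}^{1/2}$ for all $r\in\mathcal H$ and all cubes of side $r$
that meet $B$.

\emph{Step 3: aggregation.}
Work on $\Omega$, and let $x\in B$ and $r\in\mathcal H$ satisfy
$\Gamma_r(x)<\infty$. The vector $v(x)$ reproduces $\pi_{t,x}(x)=F(t\mid x)$, and it
charges only covariates within $2\sqrt d\,r$ of $x$. Hence
\[
 \Bigl|\sum_iv_i(x)\one\{S_i\le t\}-F(t\mid x)\Bigr|
 \le\Gamma_r(x)\bigl\{L(2\sqrt d\,r)^\beta+8\sqrt{dD}\,\psi(r)\bigr\}.
\]
By \eqref{eq:rstar}, $F(t\mid x)\in J_r(t,x)$ whenever $r\le r_*$. After the
projection onto $J_{r_*}(t,x)$, the error is at most the length of that interval. The
later projections are onto intervals containing $F(t\mid x)$, so they cannot increase
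it. The running maximum and the truncation do not increase the uniform distance to a
CDF. Therefore, on $\Omega$,
\begin{equation}\label{eq:envelope}
 \Err(x)\le\Err^+(x):=1\wedge C\,\Gamma_{r_*}(x)\Rad,\qquad x\in B .
\end{equation}

\emph{Step 4: the design.}
Let $Q$ have side $r=r_*\le r_0$ and meet $B$. Then $Q^+$ contains a ball of radius $r$
centred in $\X$, so $|\X\cap Q^+|\gtrsim r^d$. Put
\[
 a_i:=\one\{X_i\in Q^+\}\frac{p_{\min}}{p_X(X_i)}\in[0,1],\qquad
 \Sigma:=\sum_{i\in I_1}a_i\,\pp_Q(X_i)\pp_Q(X_i)^\top .
\]
We have $\E\sum_ia_i\lesssim nr^d$ and
$\E\Sigma=|I_1|p_{\min}\int_{\X\cap Q^+}\pp_Q\pp_Q^\top$.

The smallest eigenvalue of $\E\Sigma$ is at least $cnr^d$, by a compactness argument
as in \cite{AT}. Indeed, rescale $Q^+$ to a fixed cube. For a unit vector $\theta$,
consider the infimum of $\int_E(\theta^\top\pp_Q)^2$ over its subsets $E$ of measure at
least a given constant. This infimum is positive, because a nonzero polynomial vanishes
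on a null set. It is also Lipschitz in $\theta$, so its minimum over the sphere is
positive.

The summands of $\Sigma$ are independent, positive semidefinite and of norm at most one.
The matrix Chernoff inequality \cite[Theorem~1.1]{Tropp} gives
\[
 \PP\{\lambda_{\min}(\Sigma)\le\tfrac12\lambda_{\min}(\E\Sigma)\}
 \le D\exp\{-\lambda_{\min}(\E\Sigma)/8\}.
\]
Combine this with the scalar Chernoff bound. Outside an event of probability
$(D+1)e^{-cnr^d}$, we get $\lambda_{\min}(\Sigma)\gtrsim nr^d$ and
$\sum_ia_i\lesssim nr^d$. The vector $v_i=a_i\pp_Q(X_i)^\top\Sigma^{-1}e_\nu$ then
solves $\mathsf M_Qv=e_\nu$. By $a_i\le1$ and the Cauchy--Schwarz inequality,
\[
 \|v\|_2^2\le e_\nu^\top\Sigma^{-1}e_\nu\lesssim(nr^d)^{-1},\qquad
 \|v\|_1^2\le\Bigl(\sum_ia_i\Bigr)e_\nu^\top\Sigma^{-1}e_\nu\lesssim1 .
\]
Hence $\mathsf M_Qv^\nu=e_\nu$ and $\Gamma(v^\nu)\lesssim1$ for all $\nu$. For $x\in Q$
the vector $\sum_\nu\{e_\nu^\top\pp_Q(x)\}v^\nu$ is feasible, so
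$\Gamma_r(x)\lesssim1$. The failure probability over all cubes is at most
$(D+1)\exp\{d\ell_h(r)-cnr^d\}$, which is below $\delta/8$ by Step 1. The proposition
follows from \eqref{eq:envelope}. \qed

\subsection{Proof of Theorem~\ref{thm:known}}

The next lemma gives the growth of the rejection odds. Its first step is a
one-dimensional case of the Gaussian comparison of Bakry and Ledoux \cite{BaLe}, which
we prove directly.

\begin{lemma}[Rejection odds]\label{lem:odds}
Let $M\ge3$ and $\tau\in[1,M]$. Put $G(p)=\PP(T+W>\tau)$, where
$T\sim\mathrm{Bin}(M,p)$ and $W$ is independent and uniform on $(0,1)$. Then $G$ is
increasing and $G(1)=1$. If $G(p_0)=\Phi(-z)$ with $z>0$, then
\[
 \frac{G(p)}{1-G(p)}\ge\Phi(-z)\exp\Bigl\{\frac{z\sqrt{M-2}}4\,(p-p_0)\Bigr\},
 \qquad p_0\le p<1 .
\]
\end{lemma}

\begin{proof}
For some $1\le j\le M-1$, the function $G$ is a convex combination of $\PP(T\ge j)$ and
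$\PP(T\ge j+1)$. It is therefore a CDF on $[0,1]$. Its density $f$ equals
$p^{j-1}(1-p)^{M-j-1}$ times an affine function that is positive on $(0,1)$. Thus
$-(\log f)''\ge b^2$ on $(0,1)$, where $b:=\sqrt{M-2}$.

Fix $p\in(0,1)$ and put $y=-(\log f)'(p)/b$. Then
$f(p+t)\le f(p)\exp(-byt-b^2t^2/2)$ for all $t$. Integrating over $t<0$ and over $t>0$
gives
\[
 G(p)\le\frac{f(p)\Phi(y)}{b\,\varphi(y)},\qquad
 1-G(p)\le\frac{f(p)\Phi(-y)}{b\,\varphi(y)} .
\]
Let $y_0=\Phi^{-1}(G(p))$. The ratio $\Phi/\varphi$ is increasing. Use the first
inequality if $y\le y_0$ and the second otherwise. In both cases
$f(p)\ge b\,\varphi(y_0)$, that is, $(\Phi^{-1}\circ G)'(p)\ge b$. Consequently
$G(p)\ge\Phi(-z+b(p-p_0))$ for $p\ge p_0$.

The function $\Psi(y)=\log\{\Phi(y)/\Phi(-y)\}$ satisfies
$\Psi'(y)\ge\varphi(y)/\Phi(-|y|)\ge|y|$. For $t\ge0$ it follows that
\[
 \Psi(-z+t)-\Psi(-z)\ge\int_0^t|y-z|\,\dd y\ge zt/4 .
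\]
Here the integral is at least $zt/2$ if $t\le z$, and at least $t^2/4$ if $t>z$. Take
$t=b(p-p_0)$.
\end{proof}

\emph{Validity.}
Condition on the first fold and on the set of kept indices. The kept pairs are then
i.i.d.\ with law $\Lambda\otimes P_{Y\mid X}$, and $\CC_0$ is fixed. Let $p$ be its
miscoverage under that law. In the exceptional cases the rule returns $\Y$ and never
misses. Otherwise it misses with probability $p\{1-G(p)\}$. This is at most $\alpha$ if
$p\le\alpha$ or $p=1$. For $\alpha<p<1$, Lemma~\ref{lem:odds} with
$p_0=\alpha-\vartheta$ and \eqref{eq:cert} give
\[
 \frac{G(p)}{1-G(p)}\ge\frac\delta8\,e^{\vartheta/s_M}e^{(p-\alpha)/s_M}
 \ge\frac\delta8\cdot\frac{8s_M}{\alpha\delta}\cdot\frac{p-\alpha}{s_M}
 =\frac{p-\alpha}\alpha .
\]
This is \eqref{eq:odds}, which rearranges to $p\{1-G(p)\}\le\alpha$.

\emph{Accuracy.}
Suppose first that $N\ge C_1\ell$, with a constant $C_1\ge16$ to be chosen. The count
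$M$ is binomial with mean at least $N/2$. Hence $M\ge N/4$ outside an event of
probability $e^{-N/16}\le\delta/4$, and then $M-2\ge N/8$. Since
$z\gtrsim\sqrt\ell$, we get $s_M\lesssim A/\ell$. Therefore
\[
 \vartheta\le C\,\Pi(C)\lesssim A\le C_1^{-1/2},
\]
with constants that do not depend on $C_1$. For large $C_1$ we thus have
$\vartheta\le\alpha/2$ and $\alpha^M\le\delta/8\le1-(1-\alpha/2)^M$. The cut-off
$\tau\in[1,M]$ then exists, by continuity.

With probability at least $1-\delta/4$, we have $\Err\le C_0R$ on $B$. In that case,
for $x\in B$,
\[
 \{y:U(x,y)\le1-\alpha+\vartheta\}\subseteq\CC_0(x)\subseteq
 \{y:U(x,y)\le1-\alpha+\vartheta+2C_0R\}.
\]
The first inclusion gives $p\le\alpha-\vartheta$, so the candidate is rejected with
conditional probability at most $\delta/8$. The output is therefore
$(2C_0R+\vartheta)$-accurate on $B$ with probability at least $1-5\delta/8$.

If $N<C_1\ell$, then $A\ge C_1^{-1/2}$. For $C\ge4\sqrt{C_1}$ we get
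$\Pi(C)\ge A(\ell-\log\ell)/\ell\ge A/2$. Hence $C\,\Pi(C)\ge1$, and the claim holds for
every set. \qed

\subsection{Proof of Theorem~\ref{thm:unknown}}

\emph{Validity.}
We use the weighted conformal guarantee of \cite{TBCR}. Let the score and $\gamma$ be
fixed, the calibration pairs i.i.d.\ with law $P$, and the test pair independent with
law $\Lambda\otimes P_{Y\mid X}$. Then the test score exceeds $\widehat q_\gamma$ with
probability at most $\gamma$. Apply this given the first fold and $\xi$. Raising the
threshold to $1-\alpha$ can only increase coverage, so the miscoverage is at most
$\E\gamma=\alpha$.

\begin{lemma}[Anchored calibration]\label{lem:anchor}
Assume A1 and put $\bar\Err=\int\Err\,\dd\Lambda$. Given the first fold and $\xi$, the
following holds with probability at least $1-\delta/4$. At every $x\in\X$, the anchored
set is $\{\Err(x)+\bar\Err+(5A+\alpha-\gamma)_+\}$-accurate.
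\end{lemma}

\begin{proof}
We have $|\widehat U(x,y)-U(x,y)|\le\Err(x)$, and the threshold is at least $1-\alpha$.
This gives the lower inclusion. Put $t=1-\gamma+5A+\bar\Err$. If $t\ge1$, the upper
inclusion is automatic. Otherwise $A<1/5$, and it suffices to show that
$\widehat q_\gamma(x)\le t$ for all $x$.

Since $U$ is conditionally uniform, $\PP(\widehat U>t\mid X=x)\le1-t+\Err(x)$. The
$\Lambda$-average of this bound is $\gamma-5A$. The variables
$Z_i=w(X_i)(\gamma-\one\{\widehat U(X_i,Y_i)>t\})$, $i\in I_2$, therefore satisfy
$|Z_i|\le1$, $\sum_i\E Z_i\ge5AN/2$ and $\sum_i\E Z_i^2\le N$. By Bernstein's
inequality, with probability at least $1-e^{-\ell}=1-\delta/4$,
\[
 \sum_{i\in I_2}Z_i\ge\tfrac52\sqrt{N\ell}-\sqrt{2N\ell}-\tfrac23\ell\ge1,
\]
because $\sqrt{N\ell}=\ell/A\ge5\ell$. As $w\le1$, the number $t$ then meets the
condition defining $\widehat q_\gamma(x)$, for every $x$.
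\end{proof}

\emph{Accuracy.}
Intersect the events of Proposition~\ref{prop:pilot} and Lemma~\ref{lem:anchor} with
$\{\xi=0\}$, on which $\gamma=\alpha+\eta$. The intersection has probability at least
$1-3\delta/4$. On it, $\Err(x)+\bar\Err\le2C_0\Rad$ for $x\in B$. \qed

\subsection{Proof of Corollary~\ref{cor:errors}}

The coverage bound follows from the conditional uniformity of $U$. For the length, put
$\epsilon'=\epsilon+b$ and let $q^\circ$ be the $(1-\alpha)$-quantile of $F^\circ$. The
oracle is itself $\epsilon$-accurate. Both $\Ch(x)$ and $\CC^\star(x)$ therefore lie
between the two sets $\{y:F^\circ(S(x,y))\le1-\alpha\mp\epsilon'\}$. Since
$\epsilon'<m$, the density bound gives
\[
 t\le q^\circ-\epsilon'/\kappa\ \Rightarrow\ F^\circ(t)\le1-\alpha-\epsilon',\qquad
 F^\circ(t)\le1-\alpha+\epsilon'\ \Rightarrow\ t\le q^\circ+\epsilon'/\kappa .
\]
So both lie between the nested sets $\CC(x,q^\circ\mp\epsilon'/\kappa)$, whose lengths
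differ by at most $2L_{\mathrm{len}}(x)\epsilon'/\kappa$. \qed

\subsection{Proof of Theorem~\ref{thm:design}}

We may again assume that $\Rad$ is small, so that \eqref{eq:envelope} applies. The
envelope $\Err^+$ does not depend on the centre. We first show that
\begin{equation}\label{eq:second}
 \E\,\Err^+(X_{n+1})^2\lesssim(\Rad)^2 .
\end{equation}
Write $r=r_*$ and $X_0=X_{n+1}$. Group the exchangeable points $X_i$,
$i\in\{0\}\cup I_1$, by cubes of side $r$. In each cube $Q$, let $\mathsf H$ be the
orthogonal projector onto the column space of the matrix with rows $\pp_Q(X_i)^\top$.
Let $H_i$ be its diagonal entry for $X_i$, and $m_i$ the number of points in the cube of
$X_i$. The $H_i$ sum to at most $D$ in each cube, and at most $(2/r)^d$ cubes are
occupied. By exchangeability,
\[
 \E H_0\lesssim(nr^d)^{-1},\qquad \E[m_0H_0]\le D .
\]
If $H_0\le1/2$, put $v_i=\mathsf H_{0i}/(1-H_0)$ for the other points in the cube $Q$ of
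$X_0$, and $v_i=0$ elsewhere. Then $v\in\mathcal V_Q$ and $\mathsf M_Qv=\pp_Q(X_0)$.
Moreover $\|v\|_2^2=H_0/(1-H_0)\le2H_0$ and $\|v\|_1^2\le2m_0H_0$. Hence
$\Gamma_r(X_0)^2\le4(m_0+nr^d)H_0$, and the right side has bounded expectation. Finally,
$\PP(H_0>1/2)\lesssim(nr^d)^{-1}\le\psi(r)^2$. This proves \eqref{eq:second}.

The integral $\int\Err^+\dd\Lambda$ is the conditional expectation of $\Err^+(X_{n+1})$
given the centre and the first fold. By the inequalities of Jensen and Markov,
\[
 \Err^+(X_{n+1})+\int\Err^+\dd\Lambda\le C\delta^{-1/2}\Rad
\]
outside an event of probability $\delta/8$.

The centre has density $N\sup\K/(nh^d)$, which is supported in $[-1,2]^d$. Hence
$\PP(N\le t)\lesssim t/(nh^d)$. Take $t=25\ell/\eta_\delta^2$. Under the assumed lower
bound on $nh^d$, we get $5A\le\eta_\delta$ outside an event of probability $\delta/8$.
Now apply \eqref{eq:envelope} and Lemma~\ref{lem:anchor} given the centre, and discard
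the event $\{\xi=1\}$. The total failure probability is at most
$\delta(\frac18+\frac18+\frac1{32}+\frac14+\frac14)<\delta$. \qed

\section{Proofs for the Lower Bounds}

\subsection{Technical lemmas}

Write $\PP_g$ and $\Loss_g$ for the probability and the loss under $P_g$. We use three
properties of this family.

\emph{Smoothness.} The conditional CDF has the form $F_0(t)-g(x)H(t)$ with $0\le H\le1$.
Fix a smooth function $\chi$ with $\one_{B(0,1)}\le\chi\le\one_{B(0,2)}$. By Taylor's
formula and scaling, there is $c_\chi\in(0,a]$ such that
\begin{equation}\label{eq:bump}
 g=\Delta\,\chi((\cdot-x_0)/r),\quad r\le1,\quad0\le\Delta\le c_\chi r^\beta
 \qquad\Longrightarrow\qquad P_g\in\Pc_\beta .
\end{equation}
One constant $c_\chi$ serves for all $\beta$ in a compact subset of $(0,\infty)$.

\emph{Oracle length.} It equals $a+(1-a)g(x)/\{\alpha+g(x)\}$. Its derivative with
respect to $g(x)$ is at least $\alpha$.

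\emph{Likelihood ratio.} We have $\dd P_g/\dd P_0=1+g(x)\omega(y)$, where
$\omega=-1/(1-\alpha)$ on $[0,a]$ and $\omega=1/\alpha$ on $(a,1]$. Under $P_0$, the
variable $\omega(Y)$ has mean zero and variance $v_\alpha:=1/\{\alpha(1-\alpha)\}$.

\begin{lemma}[Undercoverage]\label{lem:under}
If $\Loss_0\le\epsilon$, then for every $g$ and every $x\in B$, the conditional
miscoverage of $\Ch(x)$ under $P_g$ is at least $\alpha+g(x)-3\epsilon$.
\end{lemma}

\begin{proof}
Let $d_1=|[0,a]\setminus\Ch(x)|$ and $d_2=|\Ch(x)\setminus[0,a]|$. The coverage bound
under $P_0$ gives $2d_1\le d_2+\epsilon$, and the length bound gives
$d_2\le d_1+\epsilon$. Hence $d_2\le3\epsilon$. Under $P_g$, the interval $(a,1]$ has
mass $\alpha+g(x)$ and density at most one.
\end{proof}

\begin{lemma}[Rare events]\label{lem:rare}
There is a constant $C_2\ge1/a$ with the following property. Let $0<\Delta\le aA$ and
$0\le g\le\Delta\one_{B(\tx,2h)}$. If $\PP_0(E)\le\delta$, then
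$\PP_g(E)\le\delta\exp(C_2\ell\Delta/A)$. In particular, $\PP_g(E)\le2\sqrt\delta$ when
$\Delta\le A/(2C_2)$.
\end{lemma}

\begin{proof}
Let $\lambda=A/\Delta>1$, so that $\lambda g\le A\le1$. Hoeffding's lemma gives
\[
 \E_0[(1+g\omega)^\lambda\mid X]\le\E_0[e^{\lambda g\omega}\mid X]
 \le1+CA^2\one_{B(\tx,2h)}(X).
\]
The likelihood ratio of the sample thus has $\lambda$th moment at most
$\exp(Cnh^dA^2)\le e^{C'\ell}$. By H\"older's inequality,
$\PP_g(E)\le\delta^{1-1/\lambda}e^{C'\ell/\lambda}\le\delta e^{(C'+1)\ell/\lambda}$.
\end{proof}

\begin{lemma}[Testing]\label{lem:test}
Let $g_0=0$, and suppose that $\PP_{g_j}(\Loss_{g_j}>\epsilon_j)\le\delta$ for
$0\le j\le J$. If $\alpha\sup_Bg_j>\epsilon_0+\epsilon_j$ for all $j\ge1$, then
\[
 \frac34<\frac\delta{J^2}\sum_{i,j=1}^J\exp\Bigl(nv_\alpha\int_\X g_ig_j\Bigr).
\]
\end{lemma}

\begin{proof}
The oracle lengths are separated, so $\Loss_{g_j}\le\epsilon_j$ implies
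$\Loss_0>\epsilon_0$. The latter event has probability at most $\delta$ under $\PP_0$,
and at least $7/8$ under the mixture $J^{-1}\sum_{j\ge1}\PP_{g_j}$. The likelihood ratio
of the mixture has second moment $J^{-2}\sum_{i,j}(1+v_\alpha\int g_ig_j)^n$. Apply the
Cauchy--Schwarz inequality and $(7/8)^2>3/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

The upper bound follows from Theorem~\ref{thm:known}. It suffices to prove the two terms
of the lower bound separately.

\emph{Step 1: the cost of validity.}
Let $\epsilon=\Risk(\Ch,\{P_0\})$, $E=\{\Loss_0>\epsilon\}$ and $s=A/(C_2\ell)$. We claim
that
\begin{equation}\label{eq:price}
 3\epsilon\ge s\log_+\{s/(e\delta)\}.
\end{equation}
We may assume that $s>e\delta$. Put $\Delta=s\log(s/\delta)$, so that
$0<\Delta\le s\ell\le aA$, and let $g=\Delta\one_B$. Lemma~\ref{lem:rare} gives
$\PP_g(E)\le\delta e^{\Delta/s}=s$. Local validity holds under every law, and in
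particular under $P_g$. By Lemma~\ref{lem:under},
\[
 \alpha\ge\{1-\PP_g(E)\}(\alpha+\Delta-3\epsilon)\ge\alpha+\Delta-3\epsilon-s .
\]
This is \eqref{eq:price}. It implies $\epsilon\ge c\,\Pi(c)$ with $c=1/(3C_2)$.

\emph{Step 2: the cost of estimation.}
This step does not use validity. Let $\lambda=\ell+\log_+(h/r_n)$ and
$r=1\wedge R^{1/\beta}$. Then $nr^{2\beta+d}\le\lambda$ and
$0\le\log(r/r_n)\le\log\lambda\le\lambda/2$. Hence
$\lambda\le2\{\ell+\log_+(h/r)\}$.

The set $B$ contains a segment of length $h/2$. It therefore contains
$J=1+\lfloor h/(10r)\rfloor$ points $x_j$ at mutual distances at least $5r$, and
$\lambda\le2\log(40J/\delta)$. The functions $g_j=c_3r^\beta\chi((\cdot-x_j)/r)$ have
disjoint supports. For a small constant $c_3\le c_\chi$, they define laws in $\Pc_\beta$
and satisfy $nv_\alpha\int g_j^2\le\frac1{10}\log(40J/\delta)$. The right side in
Lemma~\ref{lem:test} is then at most $\delta\{1+(40/\delta)^{1/10}\}$, which is below
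$1/2$ for $\delta\le1/8$. The hypotheses of that lemma must fail, so
\[
 \Risk(\Ch,\Pc_\beta)\ge\alpha c_3r^\beta/2=\alpha c_3(1\wedge R)/2 . \tag*{\qedsymbol}
\]

\subsection{Proof of Theorem~\ref{thm:adapt}}

\emph{Proof of (i).}
Let $c_4=\min\{1/(2C_2),c_\chi/K\}$, $\Delta=c_4A$ and
$g=\Delta\chi((\cdot-\tx)/h)$. By \eqref{eq:bump}, $P_g\in\Pc_\beta$. Suppose that
$\Risk(\Ch,\{P_0\})\le\Delta/6$, and let $E=\{\Loss_0>\Delta/6\}$.
Lemma~\ref{lem:rare} gives $\PP_g(E)\le2\sqrt\delta$.

Let $Z$ be the $\Lambda$-average of the conditional miscoverage under $P_g$, minus
$\alpha$. Local validity says that $\E_gZ\le0$. Outside $E$, Lemma~\ref{lem:under} gives
$Z\ge\Delta/2$. Moreover, $Z\ge-KA$ outside an event of $\PP_g$-probability $\delta$, and
$Z\ge-1$ always. Hence
\[
 0\ge(1-2\sqrt\delta)c_4A/2-2\sqrt\delta\,KA-\delta .
\]
If $\delta\le cA\le c$ with $c$ small enough, the right side is positive. This
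contradiction proves (i), once we also take $c\le c_4/6$.

\emph{Proof of (ii).}
Since $h\ge n^{-1/d}$, the last term of $\ell_h(r_n)$ is at most $2\log\log n$ for large
$n$. If $\ell\ge\log\log n$ or $h\ge n^{-1/(2\beta_-+d)}$, then $\Rad\lesssim R$ at
$\beta=\beta_-$, and Step 2 above applies. Otherwise put $\varrho=(\log\log n)/n$. Then
$\Rad\le2\varrho^{\beta/(2\beta+d)}$ for all $\beta\in[\beta_-,\beta_+]$.

Choose $J=\lceil\sqrt{\log n}\,\rceil$ exponents $\beta_j$, running from $\beta_-$ to
$\beta_+$, such that the numbers $1/(2\beta_j+d)$ are equally spaced. Put
$\rho_j=\varrho^{1/(2\beta_j+d)}$ and
$g_j=c_5\rho_j^{\beta_j}\chi((\cdot-\tx)/\rho_j)$, with $c_5\le c_\chi$. Then
$P_{g_j}\in\Pc_{\beta_j}$, and consecutive radii have ratio at least
$\exp(c\sqrt{\log n})$. Since $\rho_j^{\beta_j}=(\varrho/\rho_j^d)^{1/2}$,
\[
 nv_\alpha\int g_ig_j\le Cc_5^2(\log\log n)
 \Bigl(\frac{\rho_i\wedge\rho_j}{\rho_i\vee\rho_j}\Bigr)^{d/2}.
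\]
For small $c_5$ and large $n$, the diagonal terms of the sum in Lemma~\ref{lem:test} are
at most $J$ and the other terms are at most $2$. The right side there is then at most
$3\delta<3/4$.

Suppose that $\Risk(\Ch,\Pc_{\beta_j})\le\epsilon_j:=\alpha c_5\rho_j^{\beta_j}/3$ for
every $j$. Since $P_0$ lies in every class, Lemma~\ref{lem:test} applies with
$\epsilon_0=\min_j\epsilon_j$, which is a contradiction. Hence
$\Risk(\Ch,\Pc_\beta)\ge\alpha c_5\Rad/6$ at some $\beta=\beta_j$. \qed

\subsection{Proof of Proposition~\ref{prop:rlcp}}

Take $g(x)=c(x_1-\tx_1)_+^\beta$ if $\beta\le1$, and $g(x)=cx_1$ if $\beta>1$. For small
$c$ we have $P_g\in\Pc_\beta$. Since $\K$ is symmetric, RLCP returns the same set at the
two points $\tx\pm(h,0,\dots,0)$. The oracle lengths at these points differ by at least
$\alpha ch^{\beta\wedge1}$. Hence $\Loss_g\gtrsim h^{\beta\wedge1}$ for every sample.

Next let $\epsilon=\Risk(\Ch,\{P_0\})$, $\Delta=A/(2C_2)$ and $g=\Delta\one_B$. Under each
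of $P_0$ and $P_g$, the conditional CDF is strictly increasing on $[0,1]$ and does not
vary over $B$. The conditional coverage of RLCP at $\tx$ is therefore the RLCP threshold
of the uniform variables $U(X_i,Y_i)$, truncated at one. Its distribution is the same
under the two laws. Under $P_g$, the miscoverage at $\tx$ is thus at most
$\alpha+\epsilon$ with probability at least $1-\delta$. By Lemmas~\ref{lem:under}
and~\ref{lem:rare}, it is at least $\alpha+\Delta-3\epsilon$ with probability at least
$1-2\sqrt\delta$. Since $\delta+2\sqrt\delta<1$, these events intersect. Hence
$\epsilon\ge\Delta/4\gtrsim A$. \qed

\end{document}
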